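\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{natbib}

\title{\bf Identifying the Communities of a Degree-Corrected Stochastic Block Model from a Single Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to an absolute constant, how large the degrees in a Degree-Corrected Stochastic Block Model (DCSBM) must be for one observed network to reveal its communities exactly. No rank, assortativity, balance or degree-ratio assumption is made, and the number of communities may be unknown and proportional to the number $n$ of nodes. Two members per community are enough, and one is not. For well-separated communities of size at least $m$, the critical degree has order $\log n+(n/m^2)^{2/3}(\log n)^{1/3}$. For weakly separated communities the exponent $2/3$ becomes $3/4$. One estimator, with no tuning parameter, attains the threshold in all regimes.
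\end{abstract}

\section{Introduction}
The Stochastic Block Model (SBM) of \citet{holland} explains a network by a hidden partition of its nodes. The Degree-Corrected Stochastic Block Model (DCSBM) of \citet{karrer} also gives every node its own propensity to form edges. With so many parameters, it is not obvious that the partition is determined by the data. \citet{park} showed that community size is what matters when the connection matrix has full rank: the off-diagonal entries of the expected adjacency matrix determine the partition if all communities have at least two members, and all parameters, up to the natural symmetries, if they have at least three. Knowing these expectations amounts to observing infinitely many networks. We ask when one network is enough.

For a fixed number $K$ of communities of linear size, much is known. \citet{zhao} proved consistency under the DCSBM. \citet{abbea,abbeb} found the exact recovery threshold of the general SBM and showed that not knowing the parameters costs nothing. \citet{arts} gave an explicit sufficient constant for the Poisson DCSBM. Results for many communities usually assume that communities are denser inside than outside \citep{rohe,jalali,chen,gao}. For a general connection matrix, \citet{choi} allow $K=O(\sqrt n)$ and bound the fraction of misclassified nodes. The closest work in the many-community regime is that of \citet{even} on biclustering. It gives separation conditions up to logarithmic factors, for balanced clusters with i.i.d.\ Gaussian noise and no degree parameters. None of these results covers arbitrary connection matrices, arbitrary degree parameters and communities of size two or three.

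We solve the problem in this generality. Suppose that there are at most $K$ communities, each with at least $m\ge2$ members, and that the normalized expected rows of different communities are at Hellinger distance at least $h$. We show that the minimum expected degree needed for exact recovery has order
\begin{equation}\label{threshold}
D(K,m,h)=\frac{\log n}{h^2}\left(1+\min\left\{\kappa^{3/4},\ (\kappa/h)^{2/3}\right\}\right),
\qquad \kappa=\frac{K}{m\log n}.
\end{equation}
Sufficiency (Theorem \ref{upper}) holds for all values of the parameters. Necessity (Theorem \ref{lower}) is in the minimax sense. It holds for $K\ge4$, $\sqrt n\le Km\le n$, $h$ below an absolute constant and $D\le n$. Thus, if $h$ is a small constant and $K\asymp n/m$, logarithmic degrees suffice exactly when $m\gtrsim\sqrt{n/\log n}$. Communities of size two or three are still recoverable, but they require degrees of order $n^{2/3}(\log n)^{1/3}$.

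The exponents $2/3$ and $3/4$ are those found by \citet{dk} for testing whether two discrete distributions are close in Hellinger distance. Our lower bound adapts the heavy and light symbols of that literature \citep{batu,dk}, and our weights are normalized by observed counts as in \citet{chan}. Related problems on a known alphabet, with separation in total variation, are studied by \citet{gerber}, who test with a classifier trained on part of the data, and by \citet{kumar}, who cluster distributions. In a network, the alphabet is itself the unknown partition and every row has an unknown scale. Our main device is a test for a pair of nodes that is built from a candidate partition. It is valid however wrong the candidate is, and has optimal power when the candidate is right. We also use node splitting \citep{lei}, exponential statistics in the style of \citet{catoni}, and estimation by pairwise comparisons \citep{birge}.

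\section{Model Description}
We observe one symmetric $n\times n$ matrix $A$ with zero diagonal. A DCSBM has three components, all unknown.
\begin{enumerate}
\item \textbf{Communities}: a partition $\G^*=\{G_1,\dots,G_K\}$ of $[n]=\{1,\dots,n\}$, with sizes $n_k=|G_k|$ and $n\times K$ membership matrix $Z$.
\item \textbf{Degree parameters}: a diagonal matrix $\Theta$ with entries $\theta_i>0$.
\item \textbf{Connection matrix}: a symmetric nonnegative $K\times K$ matrix $B$ with no zero row. Its rank is arbitrary.
\end{enumerate}
We assume that all entries of $\Delta=\Theta ZBZ^\top\Theta$ lie in $[0,1]$. The variables $A_{ij}$, $i<j$, are independent and nonnegative, with
\begin{equation}\label{noise}
\E A_{ij}=\Delta_{ij},\qquad \E e^{tA_{ij}}\le 1+(t+4t^2)\Delta_{ij}\quad\text{for }|t|\le1.
\end{equation}
By convexity, \eqref{noise} holds for Bernoulli edges and for any weights in $[0,1]$. It also holds for Poisson edges, by convexity in $\Delta_{ij}$ and the bound $\exp(e^t-1)\le1+t+4t^2$.

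The \emph{degree} of node $i$ is $d_i=\sum_u\Delta_{iu}$, which is within $1$ of its expected degree in $A$. The \emph{profile} of community $k$ is the probability vector
\[p_k(l)=\frac1{d_i}\sum_{u\in G_l}\Delta_{iu},\qquad l\in[K],\]
which is the same for all $i\in G_k$. The \emph{separation} $h_{kk'}$ of two communities is given by
\[h_{kk'}^2=\sum_{l=1}^K\Big(\sqrt{p_k(l)}-\sqrt{p_{k'}(l)}\Big)^2=\sum_{u=1}^n\Big(\sqrt{\Delta_{iu}/d_i}-\sqrt{\Delta_{ju}/d_j}\Big)^2,\]
where $i\in G_k$ and $j\in G_{k'}$. It is at least the total variation distance between the profiles. It vanishes exactly when rows $k$ and $k'$ of $B$ are proportional, in which case the two communities can be merged without changing $\Delta$.

We need three lemmas. Throughout, $c$ and $C$ denote positive absolute constants. Call a nonnegative random variable $X$ \emph{regular} if $\log\E e^{tX}\le(t+4t^2)\E X$ for $|t|\le1$.

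\begin{lemma}\label{regular}
Let $X=\alpha\sum_e\varepsilon_eA_e$, where $\alpha\in[0,1]$, the sum is over distinct pairs of nodes, and the $\varepsilon_e$ are either all $1$ or independent fair bits independent of $A$. Then $X$ is regular. Any regular $X$ with mean $x\le\mu$ has variance at most $8x$ and satisfies
\[\Prob(|X-x|\ge v)\le2\exp\left(-\min\{v^2/(16\mu),\,v/2\}\right).\]
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{regular}:} Each summand is regular by \eqref{noise}, and regularity is preserved by independent sums. The variance bound follows by letting $t\to0$. The tail bound is Chernoff's inequality with $|t|=\min\{v/(8\mu),1\}$. \hfill$\Box$

\medskip
The next lemma describes a weight that learns, from noisy counts, which of two means is larger. Let $\clip(v)$ be the point of $[-1/64,1/64]$ nearest to $v$, and put
\[\gamma(x,y)=\frac{(x-y)^2}{1+x+y},\qquad \omega(x,y)=\min\{1,x+y\}^2,\qquad t_0=\frac1{2000}.\]

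\begin{lemma}\label{weight}
Let $X,Y,X',Y'$ be regular with means $x,y,x,y$, and suppose that $\E[yX-xY\mid X',Y']=0$. For $0<\lambda\le1/64$, set
\[g=\clip\left(\frac{\lambda(X-Y)}{1+X'+Y'}\right),\qquad \xi=(x-y)g-33(x+y)g^2.\]
Then, with $\gamma=\gamma(x,y)$ and $\omega=\omega(x,y)$,
\begin{equation}\label{mgf}
\log\E e^{-t_0\xi}\le-t_0\lambda\gamma/17+C\lambda^2(\gamma+\omega).
\end{equation}
The same bound holds for the constant weight $g=\lambda(x-y)/(1+x+y)$.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{weight}:} We may assume that $\mu=x+y>0$. Write $N=X'+Y'$, $w=(X-Y)/(1+N)$ and $w_0=(x-y)/(1+\mu)$. Then $|w_0|\le1$, $(x-y)w_0=\gamma$ and $\mu w_0^2\le\gamma$. The constant weight therefore gives $\xi\ge\lambda\gamma-33\lambda^2\gamma$, which proves the last assertion.

Let $\zeta=|X-x|+|Y-y|+|X'-x|+|Y'-y|$. By Lemma \ref{regular},
\begin{equation}\label{zeta}
\E\zeta^2\le64\mu,\qquad \Prob(\zeta\ge v)\le8\exp\left(-\min\{v^2/(256\mu),\,v/8\}\right).
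\end{equation}
Moreover,
\[|w-w_0|=\frac{|X-Y-(x-y)-w_0(N-\mu)|}{1+N}\le\frac{\zeta}{1+N}.\]
This is always at most $\zeta$, and it is at most $2\zeta/\mu$ when $\zeta\le\mu/2$. For $\mu\ge1$, \eqref{zeta} gives $\|\zeta\|_{16}\le C\sqrt\mu$ and $\Prob(\zeta>\mu/2)\le8e^{-\mu/1024}$, where $\|\cdot\|_p$ is the $L^p$ norm. Hence
\begin{equation}\label{moments}
\E(w-w_0)^2\le64\mu\ \text{ if }\mu\le1,\qquad \|w-w_0\|_8\le C\mu^{-1/2}\ \text{ if }\mu\ge1.
\end{equation}
In both cases $\mu\E w^2\le2\gamma+C\omega$.

We first bound the mean of $\xi$. Use the identity $\mu(X-Y)=(x-y)(X+Y)+2(yX-xY)$, the hypothesis, and the Cauchy--Schwarz inequality:
\[(x-y)\E w=\frac{(x-y)^2}{\mu}\,\E\frac{X+Y}{1+N}\ge\frac{(x-y)^2\mu}{\E[(X+Y)(1+N)]}\ge\frac{(x-y)^2}{17+\mu}\ge\frac\gamma{17}.\]
Here we used that $X+Y$ and $N$ both have mean $\mu$ and variance at most $16\mu$. Since $|g-\lambda w|\le64\lambda^2w^2$ and $|g|\le\lambda|w|$, we obtain
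\begin{equation}\label{mean}
\E\xi\ge\lambda\gamma/17-97\lambda^2\mu\E w^2\ge\lambda\gamma/17-C\lambda^2(\gamma+\omega).
\end{equation}

Next put $W=\xi-\lambda\gamma$ and $\delta=|g-\lambda w_0|$. Then $\delta\le\min\{\lambda|w-w_0|,1/32\}$ and
\begin{equation}\label{W}
|W|\le|x-y|\delta+66\mu\delta^2+66\lambda^2\gamma.
\end{equation}
We claim that
\begin{equation}\label{claim}
\E\big[W^2e^{t_0|W|}\big]\le C\lambda^2(\gamma+\omega)e^{C\lambda^2\gamma}.
\end{equation}
If $\mu\le1$, then $|W|\le\min\{1,\,4\mu\delta+66\lambda^2\gamma\}$, and \eqref{claim} follows from \eqref{moments}.

Suppose that $\mu\ge1$. Then $|x-y|\le\sqrt{2\mu\gamma}$, so \eqref{moments} and \eqref{W} give $\|W\|_4\le C(\lambda\sqrt\gamma+\lambda^2+\lambda^2\gamma)$. Let $U=\min\{\zeta^2/\mu,\mu\}$. By \eqref{zeta}, $\Prob(U\ge v)\le8e^{-v/256}$, so $\E e^{4t_0U}\le C$. If $\zeta\le\mu/2$, then $\delta\le2\lambda\sqrt{U/\mu}$, and the first two terms of \eqref{W} total at most $2\lambda^2\gamma+2U$. If $\zeta>\mu/2$, they total at most $\mu/4\le U$. Thus $|W|\le68\lambda^2\gamma+2U$ always, and \eqref{claim} follows from the Cauchy--Schwarz inequality.

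Finally, $e^{-v}\le1-v+v^2e^{|v|}$ for all real $v$. By \eqref{mean} and \eqref{claim},
\[\E e^{-t_0W}\le\left(1+\tfrac{16}{17}t_0\lambda\gamma+C\lambda^2(\gamma+\omega)\right)e^{C\lambda^2\gamma}.\]
Taking logarithms and subtracting $t_0\lambda\gamma$ gives \eqref{mgf}. \hfill$\Box$

\medskip
A partition \emph{splits} a pair of nodes if it puts them in different blocks. Let $\nu(\G,\G')$ be the largest number of disjoint pairs that are split by $\G$ but not by $\G'$.

\begin{lemma}\label{count}
For $r\ge1$, at most $n^{8r}$ partitions $\G\ne\G^*$ satisfy both $\nu(\G,\G^*)\le r$ and $\nu(\G^*,\G)\le r$.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{count}:} Delete the nodes of two families of pairs attaining these two maxima. At most $4r$ nodes are deleted, and by maximality the partitions agree on the rest. Now restore the deleted nodes one at a time. Record $(u,v)$ if $u$ joins the $\G$-block of a node $v$ already present, and $(u,u)$ if it starts a new block. Repeating the last record if necessary, we get a list of $4r$ ordered pairs that determines $\G$. \hfill$\Box$

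\section{The Recovery Problem for a Single Network}
\subsection{A benchmark}
Let $\M(K,m,d,h)$ be the class of DCSBMs on $[n]$ with Bernoulli edges, at most $K$ communities, all sizes at least $m$, all degrees at least $d$, and all separations at least $h$. The best guaranteed probability of exact recovery is
\[\pi_n(K,m,d,h)=\sup_{\hat\G}\ \inf_{\M(K,m,d,h)}\Prob\big(\hat\G(A)=\G^*\big).\]
All four parameters may depend on $n$, and limits are taken as $n\to\infty$. The following requirement is of a familiar kind \citep{abbea,gao}. We prove it because the argument is used again below.

\begin{proposition}\label{bench}
There is a constant $c>0$ such that $\pi_n(K,m,d,h)\to0$ whenever $K\ge3$, $m\le n/4$, $0<h\le c$ and $0<d\le c\min\{n,h^{-2}\log n\}$.
\end{proposition}
\noindent\textbf{Proof of Proposition \ref{bench}:} The affinity of two laws $P_+,P_-$ is
\[\sum\sqrt{P_+P_-}\ \ge\ 1-\frac12\sum\frac{(P_+-P_-)^2}{P_++P_-}.\]
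It is multiplicative over products. If a fair coin chooses between two laws of affinity at least $a$, every test errs with probability at least $\frac12\sum\min\{P_+,P_-\}\ge a^2/4$. Hence in $q$ independent experiments of this kind,
\begin{equation}\label{coins}
\Prob(\text{all $q$ coins are guessed correctly})\le\exp(-qa^2/4).
\end{equation}

Let $q=\lfloor n/4\rfloor$. Give $G_1$ and $G_2$ each $q$ fixed members, assign $q$ further \emph{free} nodes to $G_1$ or $G_2$ by fair coins, and put the other nodes in $G_3$. Take $\Theta=I$, $\rho=4d/n$ and
\[B=\rho\begin{bmatrix}1&1&1+4h\\1&1&1-4h\\1+4h&1-4h&0\end{bmatrix}.\]
For small $c$ and large $n$, all degrees are at least $d$. The three profiles give $G_3$ the masses $(1\pm4h)n_3/(3q+(1\pm4h)n_3)$ and $0$, which differ pairwise by at least $h$. So the model lies in $\M(K,m,d,h)$. The coin of a free node affects only its edges to $G_3$. Each such edge has affinity at least $1-32\rho h^2$, so we may take $a=\exp(-256dh^2)\ge n^{-256c}$ in \eqref{coins}. \hfill$\Box$

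\subsection{Counterexamples}
Degrees of order $h^{-2}\log n$ are not sufficient in general. First, communities of size one can defeat every estimator, even in a dense network with well-separated communities.

\begin{example}\label{single}
Let a uniformly chosen pair of nodes form one community, and let all other nodes be singletons. Take $\Theta=I$. Set $B=1/2$ on the diagonal and in the row and column of the pair, and draw the other entries above the diagonal independently and uniformly from $\{1/4,3/4\}$. All degrees are at least $n/4$. By Hoeffding's inequality, with probability tending to one any two profiles are at total variation distance $1/4+o(1)$. But after averaging over $B$, the edges are independent fair bits whichever pair was chosen. Hence $\pi_n(n-1,1,n/4,1/5)\to0$.
\end{example}

Second, when there are many small communities, the benchmark is too low by a polynomial factor.

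\begin{theorem}\label{lower}
There is a constant $c>0$ such that $\pi_n(K,m,d,h)\to0$ whenever $K\ge4$, $m\ge2$, $\sqrt n\le Km\le n$, $0<h\le c$ and
\[d\le c\min\{n,\ D(K,m,h)\}.\]
\end{theorem}
\noindent\textbf{Proof of Theorem \ref{lower}:} The class shrinks as $d$ grows, so we may take $d=c\min\{n,D\}$. Then $d\ge\log n$ for large $n$. If $\kappa\le1$, Proposition \ref{bench} applies. Assume that $\kappa>1$. Then $K\ge m$, so $K\ge n^{1/4}$, and
\begin{equation}\label{ssmall}
s:=\frac{dh^2}{\log n}\le2c\min\{\kappa^{3/4},(\kappa/h)^{2/3}\}.
\end{equation}
Let $q$ be the power of two in $(K/16,K/8]$, and put
\[\eta=\min\{1/2,\ md/q\},\qquad t=176\,dh^2/q.\]
For small $c$ we have $qt\le d$, and also $mt\le2816\,s/\kappa\le1$.

\emph{Step 1: a random model.} Take $\Theta=I$. For each $j\in[q]$, create two \emph{row communities} $(j,+)$ and $(j,-)$ with $m$ fixed members each, and one free node that joins one of them by a fair coin. This uses at most $5n/16$ nodes. Divide the others as evenly as possible into $q$ \emph{column communities}. Their sizes satisfy $b_l\ge n/(2q)\ge4m$.

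There are no edges between row nodes. Let $H$ be the symmetric Sylvester--Hadamard matrix of order $q$. Nodes of column communities $l$ and $l'$ are joined with probability $4d/n$ if $H_{ll'}=1$, and never otherwise. A node of $(j,\pm)$ is joined to a node of column community $l$ with probability $a^\pm_{jl}/b_l$. For $l\le q/2$ we set $a^\pm_{jl}=2d/q$. For $l>q/2$ we draw, independently for all $(j,l)$,
\[(a^+_{jl},a^-_{jl})=\begin{cases}(1/m,1/m)&\text{with probability }\eta\quad(\text{heavy}),\\ (t,0)\text{ or }(0,t)&\text{with probability }(1-\eta)/2\text{ each}\quad(\text{light}).\end{cases}\]
Only the light entries distinguish $(j,+)$ from $(j,-)$. The heavy entries serve to hide them.

\emph{Step 2: the model belongs to the class with probability tending to one.} For fixed $j$, or for fixed $l$, the number of heavy entries is binomial with mean at most $md$. By Chernoff's inequality it exceeds $6md$ with probability at most $2^{-6md}\le n^{-8}$. Suppose that none of these numbers exceeds $6md$. Then a row node has degree between $d$ and $8d$. A column node receives degree between $d$ and $4d$ from column nodes, because each row of $H$ has at least $q/2$ entries equal to $1$. It receives at most $7d$ from row nodes, because $2m+1\le b_l$. So all degrees lie in $[d,11d]$.

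Say that column community $l$ \emph{distinguishes} two communities if exactly one of their profiles vanishes at $l$. The other profile then has mass at least $t/(11d)$ there. Two column communities are distinguished by $q/2$ values of $l$, since the rows of $H$ are orthogonal. For any other pair, each $l>q/2$ distinguishes it independently with probability at least $1/4$. Hence, except with probability $9q^2e^{-q/64}$, every pair is distinguished by at least $q/16$ values of $l$. Its squared separation is then at least $qt/(176d)=h^2$.

\emph{Step 3: the coins cannot all be guessed.} Fix $j$ and $l>q/2$, and write $b=b_l$. Count the edges to column community $l$ from the fixed members of $(j,+)$, from those of $(j,-)$, and from the free node. The likelihood of these edges depends only on the three counts. Let $P_\pm$ be the law of the counts given the coin, averaged over $(a_{jl}^+,a_{jl}^-)$. Put
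\begin{align*}
F_1&=\Bin(mb,t/b),& F_2&=\Bin(b,t/b),\\
F_1^*&=\Bin(mb,1/(mb)),& F_2^*&=\Bin(b,1/(mb)),
\end{align*}
and let $\delta_0$ be the point mass at zero. The heavy case contributes equally to both laws, so
\begin{align*}
P_\pm&\ge\eta\,F_1^*\otimes F_1^*\otimes F_2^*,\\
P_+-P_-&=\tfrac{1-\eta}2\,(F_1\otimes\delta_0-\delta_0\otimes F_1)\otimes(F_2-\delta_0).
\end{align*}
For $i=1,2$ we have $F_i^*(0)\ge1/4$, and $F_i(v)/F_i^*(v)\le4(mt)^v\le4mt$ for $v\ge1$. Also $1-F_1(0)\le mt$ and $1-F_2(0)\le t$. Since $F_1\otimes\delta_0-\delta_0\otimes F_1$ vanishes at $(0,0)$, it follows that
\[\sum\frac{(F_1\otimes\delta_0-\delta_0\otimes F_1)^2}{F_1^*\otimes F_1^*}\le32m^2t^2,\qquad \sum\frac{(F_2-\delta_0)^2}{F_2^*}\le8mt^2.\]
So the affinity of $P_+$ and $P_-$ is at least $1-16m^3t^4/\eta$. By \eqref{ssmall},
\[\frac{qm^3t^4}{\eta}\le C\max\left\{\frac{s^4}{\kappa^3},\frac{s^3h^2}{\kappa^2}\right\}\log n\le C'c^3\log n,\]
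where $C$ and $C'$ do not depend on $c$. Given the coin, different values of $l$ are independent. Thus for small $c$ the experiment for coin $j$ has affinity at least $n^{-1/16}$. The $q\ge n^{1/4}/16$ experiments are independent of each other and of the remaining edges. By \eqref{coins}, every estimator succeeds under the random model with probability tending to zero. Together with Step 2, this proves the theorem. \hfill$\Box$

\subsection{Recovery of the communities}
Our main result is that these are the only obstacles. The condition can be imposed separately on each pair of communities. For $k\ne k'$, write
\[m_{kk'}=\min\{n_k,n_{k'}\},\qquad d_{kk'}=\min\{d_i:i\in G_k\cup G_{k'}\}.\]

\begin{condition}\label{con}
For all $k\ne k'$, we have $m_{kk'}\ge2$, $h_{kk'}>0$ and
\[d_{kk'}\ge C_1\,D(K,m_{kk'},h_{kk'}).\]
\end{condition}

\begin{theorem}\label{upper}
There are an absolute constant $C_1$ and an estimator $\hat\G$, depending only on $A$, such that
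\[\Prob(\hat\G=\G^*)\ge1-60/n^2\]
for every DCSBM that satisfies \eqref{noise} and Condition \ref{con}.
\end{theorem}

We now construct the estimator. Draw a \emph{design} $\sigma=(R,\varepsilon)$ independently of $A$, where $R$ is a uniformly random subset of $[n]$ and $\varepsilon_1,\dots,\varepsilon_n$ are further independent fair bits. Edges inside $R$ are used to learn weights. Edges leaving $R$ are used for testing.

Let $\G$ be any candidate partition, and let $R_l$ be the intersection of its $l$-th block with $R$. Let $i<j$ lie in different blocks $k$ and $k'$. Suppose that $i,j\notin R$ and that $R_k$ and $R_{k'}$ are nonempty. For each block $l\notin\{k,k'\}$, define four counts.
\begin{itemize}
\item[(a)] If $|R_k|,|R_{k'}|\ge2$, cut $R_k$ into its first $\lfloor|R_k|/2\rfloor$ elements and the rest. Let $X_l$ and $X_l'$ be the total edge weights between $R_l$ and these two parts.
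\item[(b)] Otherwise let $a=\min R_k$, and set $X_l=\sum_{u\in R_l}\varepsilon_uA_{au}$ and $X_l'=\sum_{u\in R_l}(1-\varepsilon_u)A_{au}$.
\end{itemize}
In both cases, define $Y_l$ and $Y_l'$ in the same way from $R_{k'}$. Given a vector
\[\tau=(\alpha,\beta,\alpha',\beta',g_k,g_{k'},\bar g)\in[0,1]^4\times[-1/64,1/64]^3,\]
put
\[g_l=\clip\left(\frac{\alpha X_l-\beta Y_l}{1+\alpha'X_l'+\beta'Y_l'}\right)\quad\text{for }l\notin\{k,k'\},\]
and $f_l=g_l-\bar g$ for all $l$. Thus $|f_l|\le1/32$. The test statistics are
\[T_i=\sum_l\sum_{u\in R_l}A_{iu}(f_l-8f_l^2),\qquad T_j=\sum_l\sum_{u\in R_l}A_{ju}(-f_l-8f_l^2).\]
We say that $(\G,\sigma)$ \emph{separates} $i$ and $j$ if these statistics are defined and
\[\min\{T_i,T_j\}\ge370\log n\]
for some $\tau$ with all coordinates in $n^{-7}\mathbb Z$. There are at most $n^{50}$ such $\tau$.

Let $S_{ij}(\G)$ be the probability over $\sigma$, with $A$ fixed, that $(\G,\sigma)$ separates $i$ and $j$. Call $\G$ \emph{certified} if $S_{ij}(\G)\ge1/32$ for every pair that it splits. The estimator $\hat\G$ is the certified partition such that
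\[\nu(\hat\G,\G)>\nu(\G,\hat\G)\quad\text{for every other certified }\G.\]
At most one partition has this property. If there is none, set $\hat\G=\{[n]\}$.

The first lemma shows that the test is valid for every candidate. It uses only that two rows of $\Delta$ from the same community are proportional, so the degree parameters need not be estimated.

\begin{lemma}\label{valid}
Fix a partition $\G$. If it splits two nodes of the same true community, then $(\G,\sigma)$ separates them with probability at most $n^{-320}$. If $\nu(\G,\G^*)=r$, then $\G$ is certified with probability at most $2^rn^{-10r}$.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{valid}:} Condition on $\sigma$ and on the edges inside $R$. For each $\tau$, the weights $f_l$ are then fixed. If $|f|\le1/32$ and $\psi=f-8f^2$, then $4\psi^2\le8f^2$, so
\begin{equation}\label{psi}
\psi+4\psi^2\le f,\qquad -\psi+4\psi^2\le-f+16f^2.
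\end{equation}
Let $i,j\notin R$ lie in the same true community, and put $F=\sum_l\sum_{u\in R_l}\Delta_{iu}f_l$. By \eqref{noise} and \eqref{psi}, conditionally,
\[\log\E e^{T_i}\le F,\qquad\log\E e^{T_j}\le-(\theta_j/\theta_i)F.\]
One of these bounds is nonpositive. Hence $\min\{T_i,T_j\}\ge370\log n$ has conditional probability at most $n^{-370}$. A union bound over $\tau$ proves the first claim.

Now fix $r$ disjoint pairs that are split by $\G$ but not by $\G^*$, and let $N$ be the number of them that are separated. Under the same conditioning, different pairs use disjoint sets of edges and are independent. Therefore $\E n^{320N}\le2^r$. If $\G$ is certified, then $\E[N\mid A]\ge r/32$, so $\E[n^{320N}\mid A]\ge n^{10r}$ by Jensen's inequality. Markov's inequality gives the second claim. \hfill$\Box$

\medskip
The second lemma shows that the test is powerful for the true partition. Fix two true communities $k\ne k'$ with $h_{kk'}>0$, and abbreviate $m=m_{kk'}$, $d=d_{kk'}$ and $h=h_{kk'}$. Put $x_l=md\,p_k(l)$, $y_l=md\,p_{k'}(l)$, $\gamma_l=\gamma(x_l,y_l)$ and
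\[\Gamma=\sum_l\gamma_l,\qquad\Omega=\sum_l\omega(x_l,y_l),\qquad\Lambda=\frac{\Gamma^2}{\Gamma+\Omega}.\]

\begin{lemma}\label{power}
There is an absolute constant $C_0$ with the following property. If $m\ge2$ and $\Lambda\ge C_0m\log n$, then $\Prob(S_{ij}(\G^*)<1/32)\le108n^{-4}$ for every pair with one node in $G_k$ and the other in $G_{k'}$.
\end{lemma}
\noindent\textbf{Proof of Lemma \ref{power}:} By symmetry, let $i\in G_k$ and $j\in G_{k'}$. Since $\Lambda\le\Gamma\le2md\le2mn$, a large $C_0$ makes $\Gamma/m$, $d$ and $n$ as large as we wish.

\emph{Step 1: good designs.} Define
\[\phi_l=\frac{\sum_{u\in R_l}\theta_u}{\sum_{u\in G_l}\theta_u},\qquad P_l=\phi_lp_k(l),\qquad Q_l=\phi_lp_{k'}(l),\]
and write $|P|=\sum_lP_l$ and $|Q|=\sum_lQ_l$. For $a\in G_k$ we have $\sum_{u\in R_l}\Delta_{au}=d_aP_l$, and similarly for $G_{k'}$ with $Q_l$. Call $R$ \emph{good} if $i,j\notin R$ and
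\begin{gather}
|R_k|\ge(n_k-1)/2,\qquad|R_{k'}|\ge(n_{k'}-1)/2,\label{good1}\\
\big||P|-\tfrac12\big|\le\frac6{\sqrt d},\qquad\big||Q|-\tfrac12\big|\le\frac6{\sqrt d},\qquad\sum_l\phi_l\gamma_l\ge\frac\Gamma4.\label{good2}
\end{gather}
Each of $|P|$, $|Q|$ and $\sum_l\phi_l\gamma_l/\Gamma$ has the form $\sum_{u\in R}c_u$, with nonnegative coefficients that sum to one over $[n]$. In the first two cases $c_u\le1/d$. In the third, $\gamma_l\le x_l+y_l$ gives
\[c_u\le md(\Delta_{iu}/d_i+\Delta_{ju}/d_j)/\Gamma\le2m/\Gamma.\]
Condition on $i,j\notin R$. Such a sum with coefficients at most $\epsilon\le1$ has mean within $\epsilon$ of $1/2$ and variance at most $\epsilon/4$. By Chebyshev's inequality, it is within $6\sqrt\epsilon$ of $1/2$ with probability at least $0.99$. So \eqref{good2} has conditional probability at least $0.97$, while \eqref{good1} has conditional probability at least $1/4$. Hence $R$ is good with probability at least $\frac14(\frac14-0.03)>1/20$. In Steps 2 and 3 we fix a good $R$.

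\emph{Step 2: learning the weights.} Let $M=md/12$. For $l\notin\{k,k'\}$ we have $\E X_l=vP_l$, where $v\ge M$ does not depend on $l$. Indeed, in case (a), $v$ is the sum of the degrees of at least $|R_k|/3\ge m/12$ nodes. In case (b), $v=d_a/2$, and \eqref{good1} forces $m\le3$. The same reasoning applies to the other three counts. So there are $\alpha_0,\beta_0,\alpha',\beta'\in(0,1]$ such that
\[\alpha_0X_l,\quad\beta_0Y_l,\quad\alpha'X_l',\quad\beta'Y_l'\]
have means $MP_l,MQ_l,MP_l,MQ_l$ for all $l\notin\{k,k'\}$. They are regular by Lemma \ref{regular}.

They also satisfy the conditional hypothesis of Lemma \ref{weight}. In case (a) they are independent. In case (b), condition on $\varepsilon$ and on the edges to nodes $u\in R_l$ with $\varepsilon_u=0$. The first two variables then have means $2M\phi'p_k(l)$ and $2M\phi'p_{k'}(l)$, with the same factor $\phi'=\sum_{u\in R_l}\varepsilon_u\theta_u/\sum_{u\in G_l}\theta_u$. In both cases, the quadruples for different $l$ are independent.

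Take $\lambda=c_1\Gamma/(\Gamma+\Omega)$ for a small absolute constant $c_1$, and set $\alpha=\lambda\alpha_0$ and $\beta=\lambda\beta_0$. For $l\in\{k,k'\}$, let $g_l$ be the constant weight of Lemma \ref{weight} with $(x,y)=(MP_l,MQ_l)$. Put
\[V=\sum_l(P_l+Q_l)g_l^2,\qquad\Xi=\sum_l(P_l-Q_l)g_l-33V.\]
Since $(MP_l,MQ_l)=(\phi_l/12)(x_l,y_l)$, we have
\[\phi_l^2\gamma_l/144\le\gamma(MP_l,MQ_l)\le\gamma_l,\qquad\omega(MP_l,MQ_l)\le\omega(x_l,y_l).\]
Also $\sum_l\phi_l^2\gamma_l\ge\Gamma/16$, by \eqref{good2} and the Cauchy--Schwarz inequality. Summing \eqref{mgf} over $l$ gives, for small enough $c_1$,
\[\log\E e^{-t_0M\Xi}\le-c\lambda\Gamma+C\lambda^2(\Gamma+\Omega)\le-2c_2\Lambda\]
with an absolute constant $c_2>0$. Hence, except with probability $e^{-c_2\Lambda}\le n^{-4}$,
\begin{equation}\label{signal}
\Xi\ge c_2\Lambda/M\ge12c_2C_0(\log n)/d.
\end{equation}

\emph{Step 3: testing the two rows.} Choose $\bar g=\sum_l(P_l+Q_l)g_l/(|P|+|Q|)$. Then $\sum_l(P_l+Q_l)f_l^2\le V$ and
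\[\sum_lP_lf_l=-\sum_lQ_lf_l=\frac12\Big(\sum_l(P_l-Q_l)g_l-\bar g\,(|P|-|Q|)\Big).\]
By \eqref{good2}, $|P|+|Q|\ge1/2$, so $\bar g^2\le2V$ and
\[\big|\bar g\,(|P|-|Q|)\big|\le12\sqrt{2V/d}\le V+72/d.\]
Thus both $\sum_lP_l(f_l-16f_l^2)$ and $\sum_lQ_l(-f_l-16f_l^2)$ are at least $\Xi/2-36/d$. On the event \eqref{signal}, this exceeds $380(\log n)/d$ when $C_0$ is large.

The weights depend only on $\varepsilon$ and the edges inside $R$. Condition on these, and suppose that \eqref{signal} holds. Since $d_i,d_j\ge d$, \eqref{noise} and \eqref{psi} show that $\E e^{-T_i}$ and $\E e^{-T_j}$ are at most $n^{-380}$. So $\min\{T_i,T_j\}\ge371\log n$, except with conditional probability $2n^{-9}$.

It remains to round $\tau$ toward zero onto the grid. By regularity, $\sum_{u<v}A_{uv}\le3n^2$ except with probability $e^{-n^2/2}$. On this event, rounding changes each $f_l$ by at most $Cn^4\cdot n^{-7}$, and each statistic by at most $C/n\le\log n$. We conclude that, for each good $R$, separation fails with probability at most $2n^{-4}$ over $(A,\varepsilon)$.

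Finally,
\[S_{ij}(\G^*)\ge1/20-\Prob(R\text{ is good and separation fails}\mid A).\]
Since $1/20-1/32>1/54$, Markov's inequality completes the proof. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}:} We first check the hypothesis of Lemma \ref{power} for a pair $k\ne k'$. Put $s=dh^2/\log n$ and $\kappa=K/(m\log n)$. Let $r_l=(x_l-y_l)^2/(x_l+y_l)$, with $0/0=0$. Then $(\sqrt{x_l}-\sqrt{y_l})^2\le r_l\le x_l+y_l$. Hence $\sum_lr_l\ge mdh^2$ and $\gamma_l\ge r_l^2/(1+r_l)$. By the Cauchy--Schwarz inequality, $\Gamma\ge(mdh^2)^2/(K+mdh^2)$. Also $\Omega\le\min\{K,2md\}$. That is,
\[\frac{\Gamma}{m\log n}\ge\frac{s^2}{\kappa+s},\qquad\frac{\Omega}{m\log n}\le w:=\min\Big\{\kappa,\frac{2s}{h^2}\Big\}.\]
Note that $\Lambda$ increases with $\Gamma$ and decreases with $\Omega$. If $s\ge\kappa$, we get $\Lambda/(m\log n)\ge s/6\ge C_1/6$. If $s<\kappa$, then $s^2/(2\kappa)\le w$ because $h^2\le2$, and so
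\[\frac{\Lambda}{m\log n}\ge\frac{s^4}{8\kappa^2w}=\max\left\{\frac{s^4}{8\kappa^3},\frac{s^3h^2}{16\kappa^2}\right\}\ge\frac{C_1^3}{16}.\]
For large $C_1$, Lemma \ref{power} therefore applies to every pair of communities. By a union bound, $\G^*$ is certified except with probability $54/n^2$.

Suppose that $\G^*$ is certified but $\hat\G\ne\G^*$. Then some certified $\G\ne\G^*$ has $r:=\nu(\G,\G^*)\ge\nu(\G^*,\G)$, and $r\ge1$ because the partitions differ. By Lemmas \ref{count} and \ref{valid}, such a $\G$ exists with probability at most
\[\sum_{r\ge1}n^{8r}\,2^rn^{-10r}\le4/n^2.\]
Adding the two bounds proves the theorem. \hfill$\Box$

\medskip
The function $D$ increases with $K$ and decreases with $m$ and $h$. So, in the range of Theorem \ref{lower} and when $D\le n$,
\[\pi_n(K,m,d,h)\to\begin{cases}1&\text{if }d\ge C_1D(K,m,h),\\0&\text{if }d\le cD(K,m,h).\end{cases}\]
Example \ref{single} shows that the requirement $m\ge2$ in Theorem \ref{upper} cannot be dropped.

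\subsection{Additional remarks}
The models behind Theorem \ref{lower} have very uneven profiles. The same estimator needs smaller degrees when the profiles are flat. This is the case, for instance, when the community sizes, the degree parameters and the entries of $B$ each vary by a bounded factor.

\begin{proposition}\label{flat}
Suppose that $1/(aK)\le p_k(l)\le a/K$ for all $k,l$, where $a\ge1$. Then Theorem \ref{upper} remains true when $C_1D(K,m,h)$ in Condition \ref{con} is replaced by $C_a(1+\sqrt\kappa)\,h^{-2}\log n$, where $C_a$ depends only on $a$.
\end{proposition}
\noindent\textbf{Proof of Proposition \ref{flat}:} Keep the notation of the last proof, and let $u=\min\{1,md/K\}\ge\min\{1,s/(2\kappa)\}$. Flatness gives $\gamma_l\ge r_lu/(2a)$, so $\Gamma\ge mdh^2u/(2a)$. It also gives $\Omega\le4a^2Ku^2$. Hence
\[\Lambda\ge\tfrac12\min\{\Gamma,\Gamma^2/\Omega\}\ge c_a\min\{s,s^2/\kappa\}\,m\log n\]
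for some $c_a>0$. Lemma \ref{power} applies, and the rest of the proof is unchanged. \hfill$\Box$

\medskip
The estimator $\hat\G$ searches over all partitions. A polynomial-time version of Theorem \ref{upper} should not be expected in full generality. Indeed, a clique of size $m$ planted in a random graph of density $1/2$ has $K=2$, $d\asymp n$ and $h^2\asymp m/n$. It therefore satisfies Condition \ref{con} in the range $C\log n\le m\ll\sqrt n$, where finding it is conjectured to be hard. For communities of bounded size, however, the search can be avoided.

\begin{proposition}\label{poly}
Suppose that all communities have at least two members, all separations are at least $h>0$, and all degrees are at least $C_1D(n,2,h)$. Then a randomized algorithm using polynomially many arithmetic operations recovers $\G^*$ with probability at least $1-C/n^2$.
\end{proposition}
\noindent\textbf{Proof of Proposition \ref{poly}:} For distinct nodes $i,j,a,b$, let $\G_{ij}^{ab}$ consist of $\{i,a\}$, $\{j,b\}$ and singletons. Draw $n$ independent designs. Declare $i$ and $j$ to be in different communities if and only if $(\G_{ij}^{ab},\sigma)$ separates them for some $a,b$ and one of these designs $\sigma$. This takes polynomially many operations. By Lemma \ref{valid}, a false declaration occurs with probability at most $n^5\cdot n^{-320}$.

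If $i$ and $j$ are in different communities, choose $a$ in the community of $i$ and $b$ in that of $j$. Then $\G_{ij}^{ab}$ refines $\G^*$. Since $B$ may have any rank, $\G_{ij}^{ab}$ is the true partition of another DCSBM with the same $\Delta$, in which $\{i,a\}$ and $\{j,b\}$ have separation at least $h$. Lemma \ref{power} and the first part of the proof of Theorem \ref{upper} impose conditions only on these two communities. They give $S_{ij}(\G_{ij}^{ab})\ge1/32$ except with probability $108n^{-4}$. Given this, all $n$ designs fail with probability at most $(31/32)^n$. A union bound over $i,j$ finishes the proof. \hfill$\Box$

\medskip
When $m$ is bounded and $K\asymp n$, we have $D(n,2,h)\asymp D(K,m,h)$. The optimal order is then attained in polynomial time, although the exponent of the running time is large.

\section{Conclusion}
The two-member condition, which identifies the communities of a DCSBM from its expected adjacency matrix, also identifies them from one network once the degrees reach the order \eqref{threshold}. In the range of Theorem \ref{lower}, no smaller order suffices. The upper bound uses only independence, the means and the moment bound \eqref{noise}, so it covers Bernoulli, Poisson and bounded weighted edges together. We have not determined the sharp constant, the optimal order when $Km<\sqrt n$, or the best degree attainable in polynomial time for communities of intermediate size.

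\end{document}
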